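# How Fair Can a Gain Index Policy Be Made? A Tight Trade-off for Restless Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A common way to impose fairness in a Restless Multi-armed Bandit (RMAB) is to give each arm its own Lagrange multiplier, run an index policy, and adjust the multipliers until every arm receives its quota. The Fair Maximum Gain First (FMGF) policy of Ornee, Ghosh, Swami, and Shroff follows this design. We ask whether the multipliers it seeks exist and whether they can be found. They always exist, if an arbitrarily small random fluctuation is allowed. What can be computed, however, is governed by the optimality gap $\Gamma$ of the index policy. If the multipliers may fluctuate by $\tau$, we give a polynomial-time algorithm whose total fairness shortfall is at most $4(\Gamma+\epsilon)/\tau$. It needs neither indexability nor spare capacity. We prove that this bound is tight up to an absolute constant: improving it further is PPAD-hard, even for deterministic arms whose gain, Whittle, and myopic rankings coincide. Moreover, giving every arm half of its quota is PPAD-complete even when the quotas are equal and the load is arbitrarily light.**

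## I. Introduction

In an RMAB, a scheduler activates at most $M$ of $N$ arms per time-slot, and each arm is a Markov Decision Process (MDP). Since optimal control is intractable [2], practical schedulers rank the arms by a Whittle index [3] or a gain index [4]. Such rankings can starve some arms, which has motivated constraints on the fraction of time each arm is active [5], [6].

When the states are unaffected by scheduling, these constraints are well understood. Liu, Chong, and Shroff [7] showed that adding a suitable constant to each user's reward and serving greedily is optimal, and they tuned the constants by stochastic approximation. For restless arms, Zamir and Hou [8] recently gave an index that meets per-arm constraints in the fluid limit, under attractor and separation conditions. For constrained MDPs, regularized primal-dual methods converge in the last iterate [9], but they would operate on the joint state space of the arms.

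Ornee *et al.* [1] propose FMGF for finite systems. It activates the arms with the largest positive gain indices. A distinctive feature is that the fairness multipliers are updated from the service that *the index policy actually delivers* [1, Eq. (25)]. This is the right quantity to control. However, the index policy need not maximize the Lagrangian, so the update need not be a subgradient step. The analysis in [1] bounds a Lagrangian regret and does not address whether any choice of multipliers makes FMGF fair.

We settle this question with known dynamics. Our contributions are as follows.

- We show that every feasible quota vector is met exactly by FMGF with multipliers that fluctuate arbitrarily little (see Theorem 1). A three-arm example shows that the fairness update of [1] can oscillate forever without finding them (see Proposition 1).
- We give an algorithm that achieves shortfall $4(\Gamma+\epsilon)/\tau$ with fluctuation $\tau$, together with a reward guarantee against the true fair optimum (see Theorem 2). The setting of [7] has $\Gamma=0$. Unlike [8], the result holds for every finite system.
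- We prove a matching lower bound (see Theorem 3). We also show that hardness persists at arbitrarily light load (see Theorem 4).

The closest hardness results that we know concern budget-pacing multipliers in second-price auctions [10], [11]. There, a multiplier changes the payments of other bidders. Our model has no payments, and the difficulty comes entirely from the effect of service on future states. To the best of our knowledge, neither the existence nor the complexity of fair multipliers for a restless index policy has been studied before.

## II. System Model

There are $N$ arms, a budget $M<N$, and episodes of $H$ slots that start from a fixed state. Arm $n$ has a finite state space, transition probabilities $P_n$, and rewards $r_n(s,a)\in[0,D]$, where $a\in\{0,1\}$. The arms evolve independently given the actions. A policy $\pi$ may be randomized and history-dependent, and it activates at most $M$ arms in every slot. Its reward and its *shares* are

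$$r(\pi)=\frac1H\,\mathbb E_\pi\sum_{t=1}^H\sum_{n=1}^N r_n(s_n(t),a_n(t)),\qquad x_n(\pi)=\frac1H\,\mathbb E_\pi\sum_{t=1}^H a_n(t).$$

The quotas $\beta_n\in(0,1)$ satisfy $\sum_n\beta_n\le M$, so a randomized schedule that ignores the states can meet them. Define the *shortfall* and the fair optimum by

$$U(\pi)=\sum_{n=1}^N(\beta_n-x_n(\pi))^+,\qquad \mathrm{OPT}=\max\{r(\pi):U(\pi)=0\}.$$

Given fairness multipliers $\lambda\in\mathbb R_+^N$ and a budget multiplier $\mu\ge0$, write $w_n=\lambda_n-\mu$. Starting from $V_{n,H+1}=0$, set

$$Q_{n,t}(s,a)=w_na+r_n(s,a)+\sum_{s'}P_n(s'|s,a)V_{n,t+1}(s'),\qquad V_{n,t}(s)=\max_aQ_{n,t}(s,a).$$

The gain index is $\alpha_{n,t}(s)=Q_{n,t}(s,1)-Q_{n,t}(s,0)$. The FMGF policy $\pi(\lambda,\mu)$ activates up to $M$ arms with the largest positive indices, breaking ties by a fixed order of the arms. After episode $k$, the fairness update of [1] is

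$$\lambda^{k+1}=\big[\lambda^k-\gamma\big(x(\pi(\lambda^k,\mu^k))-\beta\big)\big]^+.\tag{1}$$

In complexity statements, the arms are given as tables of rational numbers and $H$ is given in unary. PPAD is the class of search problems for which computing an approximate Brouwer fixed point is complete [12].

## III. Problem Formulation: Tuning the Fairness Multipliers

### A. Lotteries and Their Width

The shares of FMGF take finitely many values as the multipliers vary. Some randomization is therefore needed to meet general quotas.

**Definition 1. Lottery.** A lottery $\sigma$ is a finitely supported distribution over pairs $(\lambda,\mu)$, called its *points*. It acts as a policy by drawing one point at the start of the episode and running FMGF. Its *width* is the largest amount by which any difference $\lambda_n-\lambda_l$ varies between two points.

Small width describes multipliers that have settled. For example, the empirical distribution of $j+1$ consecutive iterates of (1) has width at most $2\gamma j$. The width places no restriction on $\mu$ or on a common shift of the $\lambda_n$.

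### B. Existence of Fair Multipliers

**Lemma 1.** *For all $n,t,s$, we have $|\alpha_{n,t}(s)-w_n|\le DH$.*

*Proof.* Each slot yields at most $w_n^++D$, and one of the two constant actions yields at least $w_n^+$ per slot. Hence $V_{n,t+1}$ varies by at most $D(H-t)$ across states. The immediate rewards differ by at most $D$. □

**Theorem 1.** *For every instance, $\mu\ge0$, and $\tau>0$, there is a lottery $\sigma$ of width at most $\tau$ with $U(\sigma)=0$. It has at most $N+1$ points, all using the given $\mu$. Every arm with $x_n(\sigma)>\beta_n$ has $\lambda_n=0$ at all points.*

*For deterministic arms and rational $\tau,\epsilon>0$, finding a lottery of width at most $\tau$ with $U(\sigma)\le\epsilon$ is in PPAD.*

*Proof.* See Appendix A. □

### C. The Update Can Oscillate Forever

**Proposition 1.** *There is an instance with $N=3$, $M=1$, $H=7$, and $\beta_n=1/3$ with the following property. Run (1) from $\lambda^1=0$ with $\mu^k\equiv0$ and any $\gamma\in(0,1]$. After the first $\lceil21/\gamma\rceil$ episodes, in every window of at most $5/\gamma$ episodes some arm has share $2/7$ throughout. The iterates never settle into a set of width at most $5/7$.*

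*Proof.* See Appendix B. □

Thus a smaller step size lengthens the unfair periods and does not remove the oscillation. The example is in the spirit of Scarf's unstable price dynamics [13].

## IV. Algorithm Design

### A. Optimality Gap of the Index Policy

Fix any efficiently computable rule $\mu(\lambda)\ge0$, and write $\pi_\lambda=\pi(\lambda,\mu(\lambda))$. Dualizing only the fairness constraints, as in [1, Eqs. (4)–(5)], gives the convex function

$$F(\lambda)=\max_\pi\{r(\pi)+\langle\lambda,x(\pi)-\beta\rangle\}\ \ge\ \mathrm{OPT}.$$

**Definition 2. Optimality gap.** Let $G=8DH$ and $\Lambda=[0,G]^N$. The optimality gap of FMGF is

$$\Gamma=\sup_{\lambda\in\Lambda}\big\{F(\lambda)-r(\pi_\lambda)-\langle\lambda,x(\pi_\lambda)-\beta\rangle\big\}.$$

The gap does not depend on $\beta$. It is the largest per-slot loss of the index policy on an ordinary RMAB whose active rewards are raised by $\lambda$. The next lemma justifies the range $\Lambda$, even at full load.

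**Lemma 2.** *Every policy satisfies $r(\pi)\le\mathrm{OPT}+4DH\cdot U(\pi)$.*

*Proof.* See Appendix C. □

### B. Boxed Multiplier Update

Algorithm 1 confines the update (1) to a small box and moves the box between epochs. The moving box comes from the Boxstep method [14]. The algorithm does not need to know $\Gamma$.

**Algorithm 1** Boxed Multiplier Update

1. Input: width $\tau\in(0,2G]$ and accuracy $\epsilon>0$.
2. Set $\theta=\tau/(2G)$, $K=\lceil(N\tau/\epsilon)^2\rceil$, $\gamma=\tau/(2\sqrt K)$, and $\nu=0$.
3. Repeat for $\lceil2ND/\epsilon\rceil$ epochs:
   - Set $\mathcal B=(1-\theta)\nu+\theta\Lambda$ and $\lambda^1=\nu$.
   - For $k=1,\dots,K$, set $g^k=x(\pi_{\lambda^k})-\beta$, and let $\lambda^{k+1}$ be the projection of $\lambda^k-\gamma g^k$ onto $\mathcal B$.
   - Let $\bar\lambda$ and $\bar g$ be the averages over $k\le K$. Record $\rho=\max_{\lambda\in\mathcal B}\langle\nu-\lambda,\bar g\rangle$, and then set $\nu=\bar\lambda$.
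4. Return the uniform lottery over the $K$ points $(\lambda^k,\mu(\lambda^k))$ of the epoch with the smallest $\rho$.

**Theorem 2.** *For every instance, Algorithm 1 returns a lottery $\sigma$ of width at most $\tau$ such that*

$$U(\sigma)\le\frac{4(\Gamma+\epsilon)}{\tau},\qquad r(\sigma)\ge\mathrm{OPT}-\frac{16DH(\Gamma+\epsilon)}{\tau}.\tag{2}$$

*If each share vector is replaced by an estimate in $[0,1]^N$ with $\ell_1$ error at most $\xi$, then (2) holds with $\Gamma+2G\xi$ in place of $\Gamma$.*

*Proof.* See Appendix D. □

The running time is polynomial in the instance size and $D/\epsilon$. For deterministic arms, one simulated episode gives the exact shares. For random arms, Hoeffding's inequality shows that polynomially many simulated episodes give $\xi=\epsilon/G$ with high probability.

If the transitions do not depend on the actions, then FMGF with $\mu\equiv0$ is greedy and optimal, so $\Gamma=0$. In that case both the width and the shortfall can be made arbitrarily small.

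## V. Hardness of Tuning

### A. A Matching Lower Bound

Theorem 1 guarantees zero shortfall at every width, whereas Theorem 2 stops at order $\Gamma/\tau$. The difference cannot be removed efficiently.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\tau>0$ be rational, and let $1/\kappa$ be a positive integer, either fixed or given in unary. It is PPAD-hard to find a lottery of width at most $\tau$ with $U(\sigma)\le c\kappa$, even on instances where*

- *$M=1$, $D=O(\tau)$, and the arms are deterministic;*
- *$\Gamma\le\kappa\tau$ for the rule $\mu\equiv0$;*
- *passive rewards are zero and $\alpha_{n,t}(s)=r_n(s,1)+w_n$ at every reachable state.*

*Proof.* See Appendices E and F. □

On these instances, Algorithm 1 with $\epsilon=\kappa\tau$ reaches shortfall $5\kappa$ in polynomial time. Hence, unless PPAD has polynomial-time algorithms, the best efficiently achievable shortfall for $M=1$ has order

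$$\min\{1,\ \Gamma/\tau\}.$$

The third property shows that the arms are indexable and that the gain, Whittle, and myopic rankings agree. The lower bound therefore applies to all three.

### B. Light Load

The instances of Theorem 3 have almost full load. Spare capacity does not make the problem easy.

**Theorem 4.** *Let $1/\delta$ be a positive integer, either fixed or given in unary. Consider instances with $M=1$, quotas $\beta_n=\delta/N$, and deterministic indexable arms with rewards in $[0,20]$. Finding a lottery of width at most $1/3$ with $x_n(\sigma)\ge\beta_n/2$ for every $n$ is PPAD-complete.*

*Proof.* See Appendix G. □

**Remark 1.** Consider any deterministic polynomial-time rule that generates multipliers while changing each $\lambda_n$ by at most $\gamma$ per episode. It may update $\mu$ arbitrarily. Every window of $1+\lfloor1/(6\gamma)\rfloor$ episodes is a lottery of width at most $1/3$, and its shares can be checked efficiently. Unless PPAD has polynomial-time algorithms, there are therefore instances on which *every* such window leaves some arm below half of its quota. With the step size of [1], the window length is of the order of the square root of the number of episodes.

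## VI. Conclusion

Nearly constant multipliers that make FMGF fair always exist. The shortfall that can be reached efficiently is, up to a constant, the optimality gap of the index policy divided by the allowed fluctuation. Our lower bounds are worst-case statements about nearly constant multipliers. They do not exclude fairness on average over large oscillations, and we do not claim that the reward bound in (2) is tight. Identifying natural classes of arms with $\Gamma>0$ on which exact tuning is efficient remains open.

## Appendix A: Proof of Theorem 1

Let $h=\min\{\tau,1\}$, and let $G_1$ be the smallest multiple of $h$ that is at least $\mu+4DH+4h$. Take the Kuhn triangulation of $[0,G_1]^N$ with mesh $h$. Two vertices of a simplex differ by $\pm h$ times a 0/1 vector.

The barycentric coordinates of $\lambda$ therefore define a lottery $\sigma_\lambda$ of width at most $h$ with at most $N+1$ points. At each point, the $n$-th multiplier is $\lambda_n$ rounded up or down to a multiple of $h$. The map $\hat x(\lambda)=x(\sigma_\lambda)$ is continuous. Let $\Psi(\lambda)$ be the projection of $\lambda+\beta-\hat x(\lambda)$ onto the cube.

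We claim that $\|\Psi(\lambda)-\lambda\|_\infty\le\eta<h$ implies $U(\sigma_\lambda)\le N\eta$. The hypothesis gives

$$\hat x_l-\beta_l>\eta\ \Rightarrow\ \lambda_l\le\eta,\qquad \beta_n-\hat x_n>\eta\ \Rightarrow\ \lambda_n\ge G_1-\eta.\tag{3}$$

The claim is immediate unless some arm $n$ has $\beta_n-\hat x_n>\eta$. Such an arm has multiplier at least $G_1-h$ at every point, so its index is always positive by Lemma 1. Since $\hat x_n<1$, there is a point and a slot at which $M$ other arms are preferred to it.

By Lemma 1, those $M$ arms have multipliers at least $G_1-h-2DH$ at that point, and thus at least $G_1-2h-2DH$ at every point. Their indices are always at least $DH+2h$. An arm with $\lambda_l\le\eta$ always has index at most $DH+h$.

It follows that the budget is always fully used and that arms with $\lambda_l\le\eta$ are never activated. Hence $\sum_l(\hat x_l-\beta_l)\ge0$, and (3) gives $\hat x_l-\beta_l\le\eta$ for every $l$. These two facts prove the claim.

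Brouwer's theorem provides a $\lambda$ with $\eta=0$. The claim and (3) then give the first part of the theorem.

For deterministic arms, take $\mu=0$. Then $\Psi$ is computable in polynomial time and has Lipschitz constant $\mathrm{poly}(N)/h$. Finding a point that such a map moves by at most a given $\eta>0$ is in PPAD [12], [15]. We take $\eta=\min\{h/2,\epsilon/N\}$. □

## Appendix B: Proof of Proposition 1

Our constructions use deterministic arms whose state contains the slot number. Unless stated otherwise, passive rewards are zero. We call $r_n(s,1)$ the *bid* of the arm. An arm is *balanced* if the multiset of its $H$ bids is the same along every action sequence.

**Lemma 3.** *The index of a balanced arm at a reachable state is its bid plus $w_n$.*

*Proof.* After either action, the multiset of remaining bids is the same, and later actions cannot change it. Both continuation values therefore equal the sum of $(b+w_n)^+$ over the bids $b$ in this multiset. □

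Number the three arms cyclically. All arms bid 1 in slot 1. Each arm remembers whether it was activated there, and we call the activated arm the *leader* $\ell$. It has the largest multiplier. For $n=1,2,3$, the other bids are as follows.

| Slot | Arm $n$ | Arm $n+1$ | Arm $n+2$ |
|---|---|---|---|
| $1+n$ | 3 if leader, otherwise 7 | 4 | 0 |
| $4+n$ | 7 if leader, otherwise 3 | 10 | 0 |

The arms are balanced. Let $W=\max_n\lambda_n-\min_n\lambda_n$. If $W\le2$, each arm receives exactly two of the six slots other than $1+\ell$. The *winner* of slot $1+\ell$ is $\ell+1$ if $\lambda_\ell-\lambda_{\ell+1}<1$. It is $\ell$ if this difference exceeds 1, and one of the two at equality.

The update lowers the winner's multiplier by $2\gamma/21$, truncated at zero, and raises the other two by $\gamma/21$. So each difference $\lambda_n-\lambda_l$ changes by at most $\gamma/7$. It increases only if $l$ wins, in which case it was at most 1. By induction, $W\le8/7$ always.

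While $W<1$, the leader does not change, $W$ does not decrease, and $\lambda_\ell-\lambda_{\ell+1}$ grows by at least $\gamma/21$ per episode. Thus $W$ reaches 1 within $\lceil21/\gamma\rceil$ updates and stays at least $6/7$ afterwards.

Consider any set of later iterates of width at most $5/7$.

- If all three arms lead somewhere in the set, every difference is both nonnegative and nonpositive somewhere. This forces $W\le5/7$, which is impossible.
- If exactly $n$ and $n+1$ lead, then $|\lambda_n-\lambda_{n+1}|\le5/7$, and arm $n$ never wins.
- If only $n$ leads, arm $n+2$ never wins.

A window of at most $5/\gamma$ episodes has width at most $5/7$, which proves the first assertion. If an infinite tail had width at most $5/7$, one multiplier would grow by $\gamma/21$ per episode while the sum of the other two grew by at most $\gamma/21$. This contradicts $W\le8/7$. □

## Appendix C: Proof of Lemma 2

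Fix $C>4DH$. The attainable pairs $(r,x)$ form a polytope, so some policy $\pi$ maximizes $r-CU$. It suffices to show that $U(\pi)=0$ and then let $C\downarrow4DH$.

We use simulated states, as in [16]. Suppose $\pi$ activates a set $A$ in some slot with positive probability. On a sub-event of small probability $\xi$, activate instead a feasible set $\tilde A$ that differs from $A$ in at most two arms. Then continue $\pi$ using simulated copies of those arms, which evolve as if $A$ had been activated.

The law of all later actions is unchanged, as are the expected rewards of the other arms. So this *override* changes $x$ by $\xi(\mathbf 1_{\tilde A}-\mathbf 1_A)/H$ and lowers $r$ by at most $2D\xi$. An initial coin toss lets us make two overrides on disjoint events.

Suppose $x_n(\pi)<\beta_n$, and choose a set $A\not\ni n$ that is used with positive probability. If $|A|<M$, override it by $A\cup\{n\}$. If $|A|=M$, define two further sets:

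- If a set $A'$ with $|A'|<M$ is used with positive probability, put $A''=A'$.
- Otherwise $\sum_lx_l=M$, so some arm $j$ has $x_j>\beta_j$. Choose a set $A'\ni j$ that is used with positive probability, and put $A''=A'\setminus\{j\}$.

Since $|A''|<M$, there is an $l\in A\setminus A''$. Override $A$ by $(A\setminus\{l\})\cup\{n\}$, and override $A'$ by $A''\cup\{l\}$.

In every case, for small $\xi$, the shortfall falls by $\xi/H$ and the reward falls by at most $4D\xi$. This increases $r-CU$, a contradiction. □

## Appendix D: Proof of Theorem 2

Each box $\mathcal B$ lies in $\Lambda$, contains $\nu$, and has side $\tau/2$. Hence the lottery $\sigma$ of each epoch has width at most $\tau$.

Since $\|g^k\|_2^2\le N$, the projected gradient inequality [17] gives, for all $\lambda\in\mathcal B$,

$$\frac1K\sum_{k=1}^K\langle\lambda^k-\lambda,g^k\rangle\le\frac{N\tau^2}{8\gamma K}+\frac{\gamma N}2=\frac{N\tau}{2\sqrt K}\le\frac\epsilon2.$$

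By Definition 2, $F(\lambda^k)-\Gamma\le r(\pi_{\lambda^k})+\langle\lambda^k,g^k\rangle$. Averaging over $k$ and using the convexity of $F$ yields

$$F(\bar\lambda)-\Gamma\le r(\sigma)+\langle\nu,\bar g\rangle-\rho+\epsilon/2.\tag{4}$$

The lottery is itself a policy, so $r(\sigma)+\langle\nu,\bar g\rangle\le F(\nu)$. Therefore

$$\rho\le F(\nu)-F(\bar\lambda)+\Gamma+\epsilon/2.$$

The differences of $F$ telescope over the epochs, with sum at most $F(0)-\mathrm{OPT}\le ND$. The returned epoch thus has $\rho\le\Gamma+\epsilon$.

Maximizing over the box explicitly gives $\rho=\theta\big(\langle\nu,\bar g\rangle+GU(\sigma)\big)$. Substituting this into (4) and using $F(\bar\lambda)\ge\mathrm{OPT}$, we get

$$r(\sigma)-GU(\sigma)\ge\mathrm{OPT}-\Gamma-\frac\epsilon2-\Big(\frac1\theta-1\Big)\rho\ge\mathrm{OPT}-\frac{\Gamma+\epsilon}\theta.\tag{5}$$

This gives the reward bound. Lemma 2 states that $r(\sigma)\le\mathrm{OPT}+GU(\sigma)/2$. Together with (5), it gives $U(\sigma)\le2(\Gamma+\epsilon)/(\theta G)=4(\Gamma+\epsilon)/\tau$.

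With estimated shares, (4) and the comparison with $F(\nu)$ each lose at most $G\xi$. Hence $\rho\le\Gamma+2G\xi+\epsilon$. The estimated shortfall is within $\xi$ of the true one, so (5) holds with $\Gamma+2G\xi$ in place of $\Gamma$. □

## Appendix E: Evaluating a Circuit with Arms

An arm observes only whether it is activated. We show that this lets the arms measure their multipliers and evaluate a circuit on the result. A lottery can silence any particular arm by giving it a very small multiplier, at little cost in shortfall. We therefore assign gates to arms by an election.

Let $M=1$. A *selector* is a map $\Phi:\{0,\dots,R+1\}^d\to\{p,q\}^d$ such that $\Phi_i(k)=q$ when $k_i=0$, and $\Phi_i(k)=p$ when $k_i=R+1$. This is the boundary condition of StrongSperner [18]. Suppose $\Phi$ is computed by a Boolean circuit with $J$ nodes and fan-in two, which reads $k_i$ as the number of ones in a block of $R+1$ input bits.

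Create a pair of arms $p_i,q_i$ for each $i\le d$, with ties resolved in favor of $q_i$. Also create $2J$ *helper* arms. Any further arm bids zero during the following three stages.

1. **Measurement.** For each $i$ and each $j\in\{0,\dots,R\}$, there is a slot in which $p_i$ bids 10, $q_i$ bids $10+j/R$, and all other arms bid zero. Arm $p_i$ counts its activations in these slots. The count, in unary, is the $i$-th input block.

The other two stages consist of three-slot *steps*. In a step, each arm has a signal $e\in\{0,1,2\}$, which is zero by default. It bids ten times $e$, $e+1$, and $e+2$ in turn, with the sums taken modulo 3. Only activation in the first slot is recorded. Thus the multiset of bids in a step is always $\{0,10,20\}$.

2. **Election.** There is one step per circuit node. All unassigned helpers signal 1. An unassigned helper that is activated takes charge of that node.
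3. **Transmission.** There is one step for each input bit, then one for each wire in topological order, and then one for sending output $i$ to each of $p_i$ and $q_i$. The sender signals 2 to send a zero and signals 0 to send a one. The receiver signals 1 and records a one exactly when it is activated. Each helper applies its gate to the bits it has recorded.

Let $T$ be the total number of slots used. An arm stores the slot number, a count or a node name, and a constant number of bits. So $T$ and the state spaces have polynomial size.

At a point $(\lambda,\mu)$, let $m=\max_nw_n$. Call the point *open* if $m>-4$. Call arm $n$ *awake* there if $w_n\ge m-5$.

**Lemma 4.** *Suppose every index in the first $T$ slots equals the bid plus $w_n$. At an open point with at least $J$ awake helpers, the helpers evaluate $\Phi$ on some vector $k$. If $p_i$ and $q_i$ are awake, then both learn $\Phi_i(k)$, and*

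$$k_i=\#\{j\in\{0,\dots,R\}:w_{p_i}-w_{q_i}>j/R\}.\tag{6}$$

*In particular, for such a pair,*

$$\Phi_i(k)=p\ \Rightarrow\ w_{p_i}>w_{q_i},\qquad\Phi_i(k)=q\ \Rightarrow\ w_{p_i}\le w_{q_i}+1.\tag{7}$$

*Proof.* An awake arm that bids at least 10 has a positive index. It also beats every arm whose bid is lower by at least 10. Hence the count of an awake pair is the right side of (6).

At each election, an awake unassigned helper remains. The activated arm is therefore an unassigned helper whose multiplier is at least as large, so it is awake too.

In a transmission between awake arms, a sender that signals 2 is activated. If the sender signals 0, the receiver is activated. All such transmissions are thus correct. Only the input blocks and output deliveries of pairs that are not both awake can be corrupted. Finally, (7) follows from (6) and the boundary condition. □

Given a lottery of width at most 1, call arm $n$ *live* if $w_n\ge m-4$ at some point. We use three immediate facts.

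- **(F1)** A live arm is awake at every point.
- **(F2)** In a slot where each index is $w_n$ plus a bid in $[0,4]$, only live arms can be activated, and only at open points.
- **(F3)** If the width is at most $1/R$, the right side of (6) varies by at most one across the points.

## Appendix F: Proof of Theorem 3

Write $\|y\|^2=\frac1d\sum_iy_i^2$. Rubinstein [19, Theorem 3.2] proved that there is a constant $\epsilon_0\in(0,1)$ for which the following problem is PPAD-hard. Given a succinctly described, efficiently computable map $f:[0,1]^d\to[0,1]^d$ that is $(1/\epsilon_0)$-Lipschitz in this norm, find $y$ with $\|f(y)-y\|\le\epsilon_0$.

Put $u(y)=f(y)-y$, $R=\lceil32/\epsilon_0^3\rceil$, and $c=1/(12R^3)$. We treat $\tau=1/R$. The general case follows by multiplying all rewards and multipliers by $R\tau$.

**The selector.** Associate with $k$ the vector $y$ with $y_i=\min\{k_i/R,1\}$. Compute an approximation $\tilde f_i$ of $f_i(y)$ with error at most $1/R$. For $0<k_i<R+1$, set $\Phi_i(k)=p$ exactly when $y_i>\tilde f_i$. Including the boundary cases, we have

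$$\Phi_i(k)=p\ \Rightarrow\ u_i(y)\le1/R,\qquad\Phi_i(k)=q\ \Rightarrow\ u_i(y)\ge-1/R.\tag{8}$$

**The instance.** Use the arms of Appendix E and one further arm, the *sink*. Let $L$ be the smallest multiple of $2dJ$ that is at least $4R^2T$, and let $H=3RL/\kappa$. Each slot after the first $T$ has an *owner*:

- Each pair owns $L/d$ slots.
- Each helper owns $L/(2J)$ slots.
- The sink owns the remaining $H-T-2L\ge L$ slots. Among these, a separate block of $L/d$ slots is designated as the *mirror* slots of each pair.

An arm bids 3 in the slots that it or its pair owns, and zero in the other slots after $T$. There is one adjustment. If $q_i$ has recorded the output $q$, it adds 1 to its bid in its pair's slots. Otherwise it adds 1 in its mirror slots. All arms are balanced, so Lemma 3 gives the stated form of the indices.

Let $H\beta_n$ be the number of slots owned by arm $n$, where a pair's slots are split equally between its two arms. Then $\sum_n\beta_n=1-T/H$.

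**The gap.** With $\mu=0$, FMGF collects the largest value of bid plus multiplier in every slot. Another policy can exceed this only by the amount by which a bid in that slot can vary. This is at most 20 in the first $T$ slots, at most 1 in the $2L$ pair and mirror slots, and zero elsewhere. Hence

$$\Gamma\le(20T+2L)/H\le3L/H=\kappa\tau.$$

Now let $\sigma$ have width at most $1/R$ and $U(\sigma)\le c\kappa$. Let $X_n$ be the expected number of activations of arm $n$ after slot $T$. Then

$$\Delta:=\sum_n(H\beta_n-X_n)^+\le HU(\sigma)+T\le\frac{L}{2R^2}.\tag{9}$$

**Step 1: Most arms are live.** By (F2), an arm that is not live has $X_n=0$. By (9), at most $J$ helpers and at most $d/R^2$ pair arms are not live. Some point is open, since otherwise every $X_n$ is zero. By (F1), Lemma 4 applies at every open point.

**Step 2: Few slots go to non-owners.** Let $Z$ be the expected number of slots after $T$ in which a non-owner is activated. Suppose that, at some point, an owner loses a slot to a non-owner $o$. Every arm $n$ of that owner has $w_n\le w_o-2$ there, and hence $w_n<w_o-1$ at all points.

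Such an arm is never activated as a non-owner, because it then bids at most 1 and loses to $o$. The owner therefore cannot recover the slots it loses, and all of them count toward $\Delta$. Summing over these owners gives $Z\le\Delta$.

**Step 3: Every open point gives a solution.** Fix an open point, and obtain its vector $y^0$ by simulating the episode. Let $y$ be the vector of any other open point. By Step 1 and (F3), $\|y-y^0\|^2\le2/R^2$. Since $u$ is $(2/\epsilon_0)$-Lipschitz,

$$\#\{i:|u_i(y)-u_i(y^0)|\ge\epsilon_0/4\}\le\frac{128\,d}{\epsilon_0^4R^2}\le\frac{\epsilon_0^2d}8.\tag{10}$$

Suppose $\|u(y^0)\|>\epsilon_0$. Because $|u_i|\le1$, at least $3\epsilon_0^2d/4$ coordinates satisfy $|u_i(y^0)|\ge\epsilon_0/2$. By Step 1, at least $\epsilon_0^2d/2$ of them belong to pairs of live arms. In each such pair, *mark* $p_i$ if $u_i(y^0)>0$, and mark $q_i$ otherwise. The quotas of the marked arms total at least $\epsilon_0^2L/4$ slots.

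By (7) and the tie rule, an arm of a live pair can be activated in its pair's slots only if $\Phi_i$ selects it. By (8), selecting a marked arm requires

$$|u_i(y)-u_i(y^0)|\ge\epsilon_0/2-1/R\ge\epsilon_0/4.$$

By (10), the marked arms therefore receive at most $\epsilon_0^2L/8$ of their own slots at every point. They receive at most $Z$ other slots after $T$ in expectation. Thus

$$\Delta\ge\epsilon_0^2L/4-\epsilon_0^2L/8-Z.$$

Step 2 now gives $\Delta\ge\epsilon_0^2L/16$, which contradicts (9). Hence $\|f(y^0)-y^0\|\le\epsilon_0$. □

## Appendix G: Proof of Theorem 4

Membership in PPAD follows from Theorem 1 with $\epsilon=\delta/(2N)$.

For hardness, we reduce from Pure-Circuit, which is PPAD-complete [18, Theorem 2.1]. An instance has $d$ nodes, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that the following conditions hold.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
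- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**The selector.** Take $R=3$, and define a target bit $z_i(k)$ for each node. For the output of a NOR gate with inputs $i',i''$, the target is 1 exactly when $k_{i'}\le1$ and $k_{i''}\le1$. For a PURIFY gate with input $i'$, the two targets are $\mathbf 1\{k_{i'}\ge2\}$ and $\mathbf 1\{k_{i'}\ge3\}$. For $1\le k_i\le3$, set $\Phi_i(k)=q$ exactly when $z_i(k)=1$.

**The instance.** Use the $N=2d+2J$ arms of Appendix E. Put $L=2N(T+2d)/\delta$, $B=L+10$, and $H=T+2d+L$.

After slot $T$, each pair has two *commit* slots. In them, $p_i$ bids $(2B,0)$ if it has recorded $p$, and $(0,2B)$ otherwise. Arm $q_i$ bids $(B,0)$, and all other arms bid zero. Arm $q_i$ is *promoted* if it is activated in the first of these slots. In the last $L$ slots, promoted arms bid 1 and all other arms bid zero.

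All arms other than the $q_i$ are balanced. The only action of $q_i$ that affects its future bids is the one in its first commit slot. Its index there is

$$B+w_{q_i}+L\big[(1+w_{q_i})^+-w_{q_i}^+\big]\in[B+w_{q_i},\,B+L+w_{q_i}].$$

Every other index is the bid plus $w_n$. The indices at all reachable states are strictly increasing in $w_n$, so the arms are indexable.

To keep the rewards in $[0,20]$, let each arm store the reward it earns in its commit slots, which is at most $2B\le4L$. Pay this amount in equal installments over the last $L$ slots, regardless of the action. The total reward of every action sequence is unchanged, and hence so are the indices.

**Decoding.** Let $\sigma$ have width at most $1/3$ and give every arm half of its quota. Since $H\delta/(2N)>T+2d$, every arm is activated in one of the last $L$ slots at some point. By (F2), these points are open and all arms are live. By (F1), Lemma 4 applies to all pairs at every open point. At such a point there are two cases.

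- If $\Phi_i(k)=p$, then $p_i$ has index at least $2B+m-5>B+L+m$ in the first commit slot. So $q_i$ is not promoted. By (7), it loses to $p_i$ throughout the last $L$ slots.
- If $\Phi_i(k)=q$, then $q_i$ has index at least $B+m-5>\max\{m,0\}$ in that slot. So it is promoted. By (7) and the tie rule, $p_i$ loses to it throughout the last $L$ slots.

Consequently, each $\Phi_i$ takes both of its values over the open points.

Assign node $i$ the value 1 if $k_i\ge3$ at all open points. Assign it 0 if $k_i\le1$ at all open points, and $\bot$ otherwise.

If $z_i=1$ at all open points, then $\Phi_i=p$ can occur only where $k_i=4$. By (F3), node $i$ is then assigned 1. In the same way, if $z_i=0$ at all open points, then $k_i=0$ somewhere and node $i$ is assigned 0.

This verifies the NOR conditions and the copying condition of PURIFY. By (F3), at least one of the two targets of a PURIFY gate is constant over the open points, so at least one of its outputs is in $\{0,1\}$. The assignment therefore solves the Pure-Circuit instance. □
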